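# A Short Proof of the BudgetMax Guarantee for Multi-Product Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Liang, Balcan, Gomez-Rodriguez, Zha and Song (2017) allocate $k$ products to the users of a social network under one matroid constraint and $k$ budgets, using only estimates of influence. Their main theorem gives an approximation factor of $\max\{k_a,1\}/((2k+2)(1+3\delta))$, where $k_a$ counts the active budgets. We give a short, self-contained proof for the same algorithm, estimation error, factor and running time. It applies one observation about refused assignments twice, and takes the largest density threshold whose run earns about half of that threshold. We count active budgets in the sense of the original proof. The formula for $k_a$ printed in the original statement counts something else, and we show that the guarantee is false for it.

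## 1. Introduction

A social platform can promote a product by recruiting a few users and letting adoption spread from them. Choosing these users is the influence maximization problem (Kempe et al., 2003). Du et al. (2017), extending Du et al. (2013a), study it under three practical requirements:

- **Several products:** each has its own diffusion network and deadline.
- **Limited attention:** a user accepts only a few products.
- **Limited money:** each product pays for its users from its own budget.

Their algorithm, BudgetMax, follows the density-threshold method of Badanidiyuru and Vondrák (2014). Its analysis guesses a density from the optimum and splits the optimal solution into dense and sparse parts. It groups the dense elements by the greedy step that blocks them, bounds every prefix of these groups, and converts the counts into values by linear programming duality, in the manner of Fisher et al. (1978). Active budgets need a second argument with its own error estimates. *Our goal is to reach the same guarantee directly from the selection rule and the exchange axiom.*

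Later work developed density thresholds for other algorithms and general knapsacks (Mirzasoleiman et al., 2016; Feldman et al., 2020; Li et al., 2022). The closest analysis we know is that of Han et al. (2021, Section 3.2), who treat a related advertising algorithm with disjoint seed sets and exact values. They also sort the optimal elements into categories, and then distinguish zero, one and several exhausted budgets.

Our ingredients have precedents. That an exhausted budget pays for half the density threshold is due to Badanidiyuru and Vondrák, and its per-product form to Du et al. Listing an optimal solution backwards by exchanges is classical; see the greedy analysis in Calinescu et al. (2011). Comparing the runs at two neighboring densities appears in the searches of Feldman et al. and Han et al. What we contribute is the following:

- One inequality covers every optimal element. The dense and sparse parts, the blocking groups, the prefix bound and the duality lemma all disappear.
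- The argument for active budgets has no error terms, because estimated gains telescope exactly.
- The density is read off from the values of the runs, so the bound is proved for all $k_a$ at once and for a density that the algorithm can identify.

Sections 2 and 3 fix the model. Section 4 gives the algorithm and the complete proof, and obtains the uniform-cost theorem of Du et al. on the way. The appendix, which the proof does not use, explains how the original statement has to be read.

## 2. Influence Estimation

Let $\mathcal V$ be the set of users. Product $i\in\{1,\dots,k\}$ spreads on a directed network $(\mathcal V,\mathcal E_i)$ with random transmission times on the edges. Its influence $\sigma_i(R)$ is the expected number of users within distance $T_i$ of the source set $R$.

An *assignment* is a pair $(i,v)$ of a product and a user. Let $\mathcal Z$ be the set of available assignments, so $|\mathcal Z|\le N:=k|\mathcal V|$. For $S\subseteq\mathcal Z$, let $S_i$ be its assignments of product $i$. The objective is
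$$f(S)=\sum_{i=1}^k a_i\,\sigma_i(\{v:(i,v)\in S\}).$$
We write $S+z=S\cup\{z\}$ and $f(z\mid S)=f(S+z)-f(S)$, and likewise for other set functions.

For fixed transmission times the objective is a weighted coverage function. Hence $f$ is monotone and submodular, with $f(\emptyset)=0$. We measure value in units in which all $a_i\ge1$. Sources reach themselves, so
$$f(S)\ge |S|.$$
Du et al. also use this normalization, and an additive error requires one (Appendix A).

The estimator ConTinEst (Du et al., 2013b, building on Cohen, 1997) draws its samples once and estimates each product separately. As in the original theorem, we suppose that it has error at most $\epsilon=\delta/16$. All that we use about the resulting function $\hat f$ is
$$\hat f(\emptyset)=0,\qquad \hat f(S)=\sum_i\hat f(S_i),\qquad |\hat f(S)-f(S)|\le\epsilon. \tag{1}$$
In particular $\hat f(S)\le(1+\epsilon)f(S)$. The function $\hat f$ need not be monotone or submodular.

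Throughout, $0<\delta\le1/2$. This range is implicit in Du et al., whose last step needs $(1+2\delta)(1+8\epsilon)\le1+3\delta$.

We bound running time by counting evaluations and charging them as Du et al. do. Set-up takes expected time $\widetilde O((|\mathcal E^*|+|\mathcal V|)/\delta^2)$, where $|\mathcal E^*|=\max_i|\mathcal E_i|$. A marginal gain, with its feasibility test, takes $\widetilde O(1/\delta^2)$. These charges suppress the instance-dependent factor in the sample size. The set-up charge is per network, so it is multiplied by $k$ if the networks are prepared one after another.

## 3. User and Product Constraints

**User constraints.** The allocation must lie in $\mathcal I$, the family of sets that are independent in each of $P$ matroids on $\mathcal Z$. In a matroid, subsets of independent sets are independent, and the *exchange axiom* holds: if $X,Y$ are independent and $|X|>|Y|$, then $Y+z$ is independent for some $z\in X\setminus Y$. Limits on users, or on nested communities of users, form a single matroid.

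**Product constraints.** Each assignment has a cost $c(z)>0$, and $c(S)=\sum_{z\in S}c(z)$. All budgets are scaled to $1$.

**Overall problem.** We maximize $f$ over
$$\mathcal F=\{S\in\mathcal I:\ c(S_i)\le1\text{ for all }i\}.$$
We discard assignments that are infeasible on their own, and assume that some remain. An optimal solution $O$ then has $f(O)\ge1$ and $c(O)\le k$.

The *general case* has $P=1$. In the *uniform-cost case*, each product pays the same price for every user. The budgets then form a partition matroid, which we include in $\mathcal I$, so that $P=2$.

## 4. Influence Maximization

### 4.1 Overall Algorithm

Both procedures below are those of Du et al. Let $d=\max_z\hat f(\{z\})$, which is positive.

> **Algorithm 1 (BudgetMax).** The *grid* consists of the numbers $\rho=(1+\delta)^j d/(k+1)$, $j=0,1,\dots$, that are at most $Nd/(k+1)$. Run Algorithm 2 for each, and return the set $S_\rho$ of largest estimated value.

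> **Algorithm 2 (density $\rho$).**
> 1. Let $w_0=\max\{\hat f(\{z\}):\hat f(\{z\})\ge\rho c(z)\}$, or $0$ if there is no such $z$. Put $w_\ell=w_0/(1+\delta)^\ell$ up to the first index $L$ with $w_L\le\delta d/N$, and put $w_{L+1}=0$.
> 2. Start from $G=\emptyset$. In pass $\ell=0,\dots,L+1$, scan all $z\notin G$. Add $z$ to $G$ if $G+z\in\mathcal F$, $\ \hat f(z\mid G)\ge\rho c(z)$, and $\hat f(z\mid G)\ge w_\ell$.
> 3. Return $S_\rho=G$.

**Definition.** Budget $i$ is *active* in a run if at some moment an assignment $z\notin G$ of product $i$ satisfies
$$\hat f(\{z\})\ge\rho c(z),\qquad G+z\in\mathcal I,\qquad c(G_i)+c(z)>1.$$
The number of active budgets in the run is $k_a$.

**Remark 1.** The proof of Du et al. treats a budget as active when it stops an assignment that would otherwise be selected. With exact values, submodularity shows that every such budget is active in our sense, so our $k_a$ is at least as large. With estimates, their argument also needs the assignment to have passed the density test before it was blocked. Our first condition makes that requirement explicit. Appendix A discusses this point and their printed formula.

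### 4.2 Theoretical Guarantees

Fix a run with output $S=\{g_1,\dots,g_n\}$, listed in order of selection. Let $G^t=\{g_1,\dots,g_t\}$ and
$$p_t=\hat f(g_t\mid G^{t-1}),\qquad q_t=\max\{(1+\delta)p_t,\ \delta d/N\}.$$
For $t>n$, put $G^t=S$ and $q_t=0$. By the selection rule and telescoping in (1),
$$p_t\ge\rho c(g_t)\ge0,\qquad \hat f(S_i)=\sum_{t:\,g_t\in S_i}p_t. \tag{2}$$
If $\rho\le d$, the best singleton passes the density test, since its cost is at most $1$. Then $w_0=d$ and pass $0$ selects something. Thus
$$\rho\le d\quad\Longrightarrow\quad\hat f(S)\ge d. \tag{3}$$

#### 4.2.1 Uniform Cost

**Intuition.** An assignment that was still feasible when $g_t$ was chosen is either too expensive or not much better than $g_t$. The exchange axiom supplies such a step $t$ for every missed optimal assignment, using each step at most $P$ times.

**Theorem 1.** *In the uniform-cost case, Algorithm 2 with $\rho=0$ returns a set $S$ with $f(S)\ge\frac{1-2\delta}{3}f(O)$, in expected time $\widetilde O\big(\frac{|\mathcal E^*|+|\mathcal V|}{\delta^2}+\frac{k|\mathcal V|}{\delta^3}\big)$.*

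**Analysis.** The next two claims hold for all costs and all $\rho\ge0$.

**Claim 1.** *If $z\notin S$ and $G^{t-1}+z\in\mathcal F$, then for some $s<t$,*
$$\hat f(z\mid G^s)<\rho c(z)\qquad\text{or}\qquad \hat f(z\mid G^s)\le q_t .$$

*Proof.* If $g_t$ was selected in pass $0$, then $w_0\le p_t$, and $s=0$ works by the definition of $w_0$. Otherwise consider the pass before the one that selected $g_t$, or the last pass if $t>n$. Its threshold is at most $q_t$. It examined $z$ against some $G^s$ with $s<t$, and refused $z$ although $G^s+z$ was feasible. ∎

**Claim 2.** *If no budget is active, then*
$$(1-3\epsilon)f(O)\le(1+P+P\delta)\hat f(S)+k\rho+\tfrac{P}{P+1}\,\delta d .$$

*Proof.* Let $m=|O\setminus S|$. By the exchange axiom, each matroid prevents at most $t-1$ elements of $O\setminus S$ from being added to $G^{t-1}$. So among any $j$ of these elements, one can be added to $G^{\lceil j/P\rceil-1}$ within $\mathcal I$. Removing such an element for $j=m,m-1,\dots,1$ lists $O\setminus S$ as $z_1,\dots,z_m$ with
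$$G^{\lceil j/P\rceil-1}+z_j\in\mathcal I .$$

No budget is active, so either $\hat f(z_j\mid G^0)<\rho c(z_j)$, or this set is feasible and Claim 1 applies. Either way, for some $s$,
$$f(z_j\mid S)\le f(z_j\mid G^s)\le \rho c(z_j)+q_{\lceil j/P\rceil}+2\epsilon .$$

Sum over $j$. Each $q_t$ occurs at most $P$ times. The number of nonzero $q$-terms is at most $\min\{m,Pn\}\le\frac{P}{P+1}N$, because $m+n\le N$. By monotonicity, submodularity and (2),
$$f(O)\le f(S)+\sum_j f(z_j\mid S)\le \hat f(S)+k\rho+P(1+\delta)\hat f(S)+\tfrac{P}{P+1}\delta d+(2m+1)\epsilon .$$
Finally, $2m+1\le3f(O)$. ∎

*Proof of Theorem 1.* Here $\mathcal F=\mathcal I$, so no budget is active. Claim 2 with $P=2$, together with (3), gives
$$(1-3\epsilon)f(O)\le3(1+\delta)\hat f(S)\le3(1+\delta)(1+\epsilon)f(S).$$
Hence $3f(S)\ge(1-\delta-4\epsilon)f(O)\ge(1-2\delta)f(O)$. Since $w_0\le d$, a run has $O(\delta^{-1}\log(N/\delta))$ passes, each evaluating at most $N$ marginal gains. This gives the time bound. ∎

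#### 4.2.2 General Case

**Intuition.** Every active budget earns about $\rho/2$. A run that earns less than this in total has no active budget, so Claim 2 shows that the optimum is at most about $(k+1)\rho$. We therefore take the last run that earns about $\rho/2$, and let the next run bound the optimum.

**Theorem 2 (main theorem).** *In the general case, some density $\rho$ of Algorithm 1 satisfies*
$$f(S_\rho)\ge\frac{\max\{k_a,1\}}{(2k+2)(1+3\delta)}\,f(O),$$
*where $k_a$ is the number of active budgets in that run. The expected running time is $\widetilde O\big(\frac{|\mathcal E^*|+|\mathcal V|}{\delta^2}+\frac{k|\mathcal V|}{\delta^4}\big)$.*

**Analysis.** We apply Claim 1 once more.

**Claim 3.** *If budget $i$ is active in the run at a grid value $\rho$, then $(2+\delta)\hat f(S_i)\ge\rho$.*

*Proof.* Let $z$ be as in the definition, so $z\notin S$. Since $c(z)\le1$, product $i$ already had an assignment at that moment. Let $g_t$ be its first. Then $G^{t-1}+z\in\mathcal F$, and (1) gives $\hat f(z\mid G^s)=\hat f(\{z\})\ge\rho c(z)$ for all $s<t$. By Claim 1, $\rho c(z)\le q_t$.

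The assignments $z$ and $g_t$ involve different users, so $N\ge2k\ge k+1$ and $\delta d/N\le\rho/2$. By (2),
$$\rho<\rho c(S_i)+\rho c(z)\le\hat f(S_i)+\max\{(1+\delta)\hat f(S_i),\ \rho/2\}.$$
Either value of the maximum gives the claim. ∎

*Proof of Theorem 2.* Call a grid value $\rho$ *good* if $(2+\delta)\hat f(S_\rho)\ge\rho$. By (3), all grid values up to $d$ are good, including the first. Let $\rho$ be the largest good value. Goodness, and Claim 3 summed over the active budgets, give
$$(2+\delta)\hat f(S_\rho)\ge\max\{k_a,1\}\,\rho. \tag{4}$$

For $\rho'=(1+\delta)\rho$ we have
$$(1-3\epsilon)f(O)\le(k+1+\delta/2)\,\rho'. \tag{5}$$
Indeed, if $\rho'$ is on the grid, it is not good. Then $d<\rho'$ by (3), its run has no active budget by Claim 3, and Claim 2 with $P=1$ gives (5). If $\rho'$ is beyond the grid, then $Nd<(k+1)\rho'$, and (5) follows from $f(O)\le|O|(d+\epsilon)\le Nd+\epsilon f(O)$.

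Combine (4) and (5), using $\hat f\le(1+\epsilon)f$ and $k+1+\delta/2\le(k+1)(1+\delta/4)$:
$$f(S_\rho)\ge\frac{\max\{k_a,1\}}{(2k+2)\,\varphi(\delta)}f(O),\qquad 
\varphi(\delta)=(1+\delta)\Big(1+\frac\delta2\Big)\Big(1+\frac\delta4\Big)\frac{1+\delta/16}{1-3\delta/16}.$$
The power series of $\varphi$ has nonnegative coefficients, so $\varphi$ is convex on $[0,1/2]$. Since $\varphi(0)=1$ and $\varphi(1/2)=4455/1856<5/2$, we get $\varphi(\delta)\le1+3\delta$.

The grid has $O(\delta^{-1}\log(2N))$ values. So Algorithm 1 evaluates $\widetilde O(N/\delta^2)$ marginal gains, which gives the time bound. ∎

**Remark 2.** Inequality (4) bounds the estimated value, so the set returned by Algorithm 1 meets the same lower bound. Moreover, the proof works for any good value that is last on the grid or is followed by one that is not good. Bisection, as in Feldman et al. (2020) and Han et al. (2021), finds such a value and reduces $\delta^{-4}$ to $\delta^{-3}$ in the running time.

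**Remark 3.** The proof extends to $P$ matroids. Replace $k+1$ in the grid by $K=(P+2k+1)/2$, and let $\delta\le\min\{1/3,\,N/(2K)\}$. Then $\delta d/N\le\rho/2$, so Claim 3 holds. Claim 2 gives (5) with coefficient $K+\delta(P+3)/4\le K(1+\delta/2)$. The factor $1+\delta/4$ in $\varphi$ becomes $1+\delta/2$, and the new function has $\varphi(1/3)<2$. The resulting approximation factor is $\max\{k_a,1\}/((P+2k+1)(1+3\delta))$.

## 5. Conclusion

The guarantee of BudgetMax rests on the fact that an assignment still available at a greedy step was refused in the previous pass. Applied along an exchange ordering of the optimum, this bounds $f(O)$. Applied at the first assignment of a product, it bounds what an active budget earns. The two bounds meet at the largest good density.

## Appendix A. Reading the Original Statement

**The printed formula for $k_a$.** The theorem in Section 4.2.2 of Du et al. (2017, arXiv version) displays $k_a$ as the number of products $i$ for which $S_\rho+z\notin\mathcal F$ for every assignment $z$ of product $i$. This counts products that spent nothing but find all users occupied. With this count the guarantee is false, even for exact values, and whether or not $z$ is restricted to lie outside $S_\rho$.

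Take $\delta=0.01$, $k=10^5$, and networks without edges, so that $f(S)=\sum_i a_i|S_i|$. There are users $0,\dots,10$, each accepting $111$ products. User $0$ is scanned first for each product. The products are of two kinds:

- The $111$ *main* products form three classes: $100$ of weight $10^3$, ten of weight $10^4$, and one of weight $10^5$. They pay $1$ for user $0$ and $1/10$ for any other user.
- The rest are *fillers* of weight $1$, which pay $10^{-7}$ for any user.

Giving users $1,\dots,10$ to every main product shows that $f(O)\ge3\cdot10^6$.

Fillers pass the density test at every grid value, so every run fills all $1221$ user slots. The printed count is therefore at least $k-1221$, and the asserted factor exceeds $0.47$.

Now consider a main product of weight $a$. If $\rho>10a$, it earns nothing. If $\rho\le a$, it takes user $0$ in the first pass with threshold at most $a$, before any filler is selected, and earns only $a$. If $a<\rho\le10a$, it earns at most $10a$. The last case applies to at most one class. So for every grid value,
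$$f(S_\rho)\le10^6+2\cdot10^5+1221<0.41\,f(O).$$

**The density condition.** With estimates, a budget need not earn $\rho/2$ if the blocked assignment passes the density test only after it is blocked. Let one product have two assignments with additive values: $z$ of cost $1$ and value $\rho\gg1$, and $g$ of tiny cost and value $1$. Let $\hat f$ be exact except that $\hat f(\{z\})=\rho-\epsilon$. Algorithm 2 selects $g$. Then $z$ passes the test and is stopped by the budget, although the product has earned only $1$.

**The normalization.** Take one product, no user limits, costs $1/N$, and $f(S)=\epsilon|S|$. Fix $z_0$. Let $\hat f=f$, except that $\hat f(\{z\})=0$ and $\hat f(\{z_0,z\})=\epsilon$ for $z\ne z_0$. Then (1) holds, but every run selects at most $z_0$, while $f(O)=N\epsilon$. So some normalization such as $f(S)\ge|S|$ is necessary. For large $N$, this example also rules out the unnormalized version with additive loss $8\epsilon|S_\rho|$ stated in the appendix of Du et al.
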